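# The Price of Reordering Blocks under Conflict Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block DAG of Sliwinski and Wattenhofer, a block is fined $c$ for every block concurrent with it. We ask how much these fines charge an attacker for changing the order of blocks after $k$ rounds, and which ordering rule makes the charge highest. We assume fixed mining rates, an attacker at least as strong as the honest players, a block reward of at least $ck$ and a staleness parameter of at least $11k$. We price the attacks that make no honest block stale.

Under the original GHOST order, a strict majority succeeds with any fixed probability below one for only $O(ck)$. For success probabilities $\delta$ between $e^{-\Omega(k)}$ and a small constant, the highest price that any ordering rule can enforce is $\Theta(ck^2/\log(1/\delta))$. Our optimal rule is tuned to $k$ and $\delta$. It changes neither mining nor rewards, and it fails with probability $e^{-\Omega(k)}$ against a minority.

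## 1 Introduction

Rewriting Bitcoin's history takes a lot of mining power, but it need not take much money. A successful attacker collects the rewards of the new chain, and these pay for the attack [5, 10].

The incentive scheme of Sliwinski and Wattenhofer [16] behaves differently. Their blocks form a directed acyclic graph (DAG). Two blocks *conflict* if neither is reachable from the other, and both are then fined, no matter which of them wins. The scheme was designed to keep a rational minority honest, but it also sends a bill to a successful majority.

The bill looks impressive. A fork kept secret for $k$ rounds puts $\Theta(k)$ adversarial blocks in conflict with $\Theta(k)$ honest ones. Does rewriting history really have a quadratic price?

### 1.1 Reordering Game

A merchant sees a block, waits for $k$ rounds, and hands over the goods. The attacker wins if the list of blocks preceding that block changes afterwards. The attacker pays the fines, and the full reward of every block it mines in vain.

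We keep the rewards of [16] and let the designer choose the *ordering rule*, the function that turns a DAG into a list. The *price* of a rule is the smallest budget with which the attacker wins with probability $\delta$.

One restriction is needed. The scheme ignores *stale* blocks, those that the main chain fails to reference within about $p$ steps. A majority that mines in secret for this long can make all competing honest blocks stale, and pays nothing. We therefore price attacks that make no honest block stale. The parameter $p$ may be arbitrarily large compared with $k$.

### 1.2 Our Contribution

Let $c$ be the fine per conflict. Mining rates are constants, the block reward is at least $ck$, and $p\ge 11k$.

- **The original order is cheap.** A strict majority overturns it for $O(ck)$, with any fixed probability below one (Theorem 5).
- **The best price is $\Theta(ck^2/\log(1/\delta))$.** This holds against an attacker at least as strong as the honest players, for $e^{-\gamma k}\le\delta\le\delta_0$ with constants $\gamma,\delta_0>0$ (Theorem 13). The upper bound covers every ordering rule, including those that use block hashes as random coins.
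- **The optimal rule is safe against a minority.** It can be tuned to any mining rate below the threshold assumed in [16]. An attacker of that rate then succeeds with probability $e^{-\Omega(k)}$ at any budget (Theorem 12).
- **One rule serves many $\delta$ at once.** For given $k$ and $\log(1/\delta)\le\gamma k/\log^2k$, it loses only a factor $O((\log\log(1/\delta))^4)$ (Corollary 14).

So for a small fixed $\delta$, reading the same DAG differently raises the price from at most linear to quadratic.

### 1.3 Intuitive Overview

Section 2 sets up the game.

Section 3 contains the attacks. A fork need not be secret: two branches can reference each other with a small lag, so that each block has few conflicts. A refinement of this idea works against every rule.

Section 4 contains the new rule. It is a longest chain rule in which a rare hash occasionally lets a block jump ahead by $L$ heights. To match an honest jump, the attacker needs about $L$ blocks, and most of them have $\Omega(L)$ conflicts.

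Section 5 compares our results with earlier work. The longer proofs are in the appendix.

## 2 Model and Preliminaries

### 2.1 Rounds

Round $s\ge0$ is the time interval $[s,s+1)$. Each block other than the genesis references earlier blocks. The set $\mathit{past}(B)$ consists of $B$ and all blocks reachable from it.

At the start of a round, each honest player has a *view*, a finite set of blocks closed under references. It contains all honest blocks and all honest views of earlier rounds. The adversary decides which of its own blocks to add to each view. An honest block references all unreferenced blocks in the view of its miner.

### 2.2 Mining

Honest blocks are found at the points of a Poisson process of rate $\alpha\in(0,1)$. The adversary has opportunities at the points of an independent Poisson process of rate $\beta$. At an opportunity it either passes or mines a block with references of its choice. It sees the whole history, and it mines finitely many blocks in total.

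Each point carries an independent uniform *label* in $[0,1]$, which models the hash divided by the difficulty target. The label is revealed only after the block is mined. Constants in asymptotic notation may depend on $\alpha$, $\beta$ and the parameter $\eta$ of Section 4.

### 2.3 Rewards

We recall the scheme of [16]. The GHOST rule [17] walks from the genesis down a tree, always moving to the child with the largest subtree. We break ties by label. The parent of $B$ is the block at which this walk ends in $\mathit{past}(B)\setminus\{B\}$. The walk in the whole DAG is the *main chain*.

Let $B$ be the first block of the eventual main chain with $A\in \mathit{past}(B)$. Then $A$ is *stale* if $B$ is more than $p$ parent steps from the lowest common ancestor of $A$ and $B$. Stale and unpublished blocks earn nothing. Any other block earns $b$, minus $c$ for each published non-stale block it conflicts with.

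The adversary's *loss* is $b$ times the number of blocks it mines, minus its rewards. This is its net cost if mining a block costs $b$. We ignore transaction fees and assume throughout that
$$b\ge ck,\qquad p\ge 11k .$$

### 2.4 Orders and Their Price

An *ordering rule* $F$ maps each view, as a labelled DAG, to a list of all its blocks. It has no influence on mining or rewards.

The *GHOST order* of [16, 13] processes the main chain from the genesis on. At each block $B$ it appends the unlisted part of $\mathit{past}(B)$, ending with $B$. Any remaining blocks go last.

**Definition 1 (Overturning).** Round $t$ is *$k$-overturned* if some block $x$ lies in all honest views of round $t$, and the lists of two honest views of rounds $\ge t+k$ have different prefixes ending in $x$.

**Definition 2 (Price).** The price $\pi_F(k,\delta)$ is the infimum of all $\rho$ for which some adversary and some round $t$ give the following event probability at least $\delta$: round $t$ is $k$-overturned, no honest block is stale, and the loss is at most $\rho$.

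Call the first honest block of each round *marked*. A round has a marked block with probability $\mu=1-e^{-\alpha}$. The *bill* $\Phi$ is the number of conflicting pairs consisting of an adversarial block, published or not, and a marked block of rounds $t,\dots,t+k-1$.

**Lemma 3.** *If no honest block is stale, the loss is at least $c\Phi$.*

*Proof.* An adversarial block is in at most $k$ of these pairs. It loses either $b\ge ck$, or at least $c$ for each pair. ∎

**Lemma 4.** *Suppose that fewer than $p$ blocks are mined before round $s$, that all honest views of round $s$ contain them all, and that the adversary mines nothing more. Then no block is stale.*

*Proof.* From round $s$ on, the blocks of a round are siblings, and one of them extends the main chain. The first such extension has depth at most $p$ and reaches all blocks mined before round $s$. Each later block is reached by a main chain block at most two steps from their common ancestor. ∎

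## 3 Attacks

### 3.1 Forking in Public

Under GHOST, a block can reference most of a rival branch and still extend its own. The attacker can also publish its blocks as long as its branch is the lighter one. A majority can therefore trail the honest branch closely, and overtake it when the merchant is done waiting.

**Theorem 5 (GHOST Is Cheap).** *Let $\beta>\alpha$ and fix $\delta<1$. For large $k$, the GHOST order has price $O(ck)$.*

See the appendix for the proof.

### 3.2 Attacking Every Rule

A better rule may detect a close race and settle it. To attack all rules at once, we connect a DAG that starts with a block $x$ to a DAG that starts with a block $y$. We use few steps, and every DAG on the way has few conflicts.

Epoch $0$ has two *symbols*, $x$ and $y$. Each epoch $j\ge1$ has the two symbols $(j,0)$ and $(j,1)$, which will stand for batches of blocks.

An *$r$-configuration* is a partial order on some of the symbols of epochs $0,\dots,r$, with two properties. A symbol lies only above symbols of earlier epochs. There is also a *spine*, a chain with one symbol from each epoch. Two configurations are *adjacent* if one arises from the other by deleting a maximal symbol.

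**Lemma 6.** *For every $r\ge0$ there is a sequence $C_0,\dots,C_N$ of $r$-configurations with $N=2\cdot3^r$, such that consecutive ones are adjacent, $y\notin C_0$, $x\notin C_N$, and each has at most $2r+1$ incomparable pairs.*

*Proof.* For $r=0$ take $\{x\},\{x,y\},\{y\}$.

Given the sequence for $r$, put the symbol $(r+1,\,i\bmod 2)$ on top of all of $C_i$. Consider consecutive members $D$ and $D'=D\cup\{z\}$ of the old sequence, with new top symbols $\sigma\neq\sigma'$. Join their extensions in three steps:
$$D\cup\{\sigma\},\qquad D'\cup\{\sigma\},\qquad D'\cup\{\sigma,\sigma'\},\qquad D'\cup\{\sigma'\}.$$
Throughout, $\sigma$ lies above exactly $D$, and $\sigma'$ lies above exactly $D'$. Each step adds or deletes a maximal symbol, and each of the four orders has a spine. The only new incomparable pairs are $\{z,\sigma\}$ and $\{\sigma,\sigma'\}$. ∎

Somewhere along this sequence, every rule changes its mind about $x$ and $y$. The attacker lets the honest players mine the spine, and mines the rest itself.

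**Theorem 7 (No Rule Is Too Expensive).** *Let $\beta\ge\alpha$. There is $\kappa=\kappa(\alpha)>0$ such that every ordering rule $F$ and every integer $1\le r\le k$ satisfy*
$$\pi_F(k,\kappa\,12^{-r})\le 128\,ck^2/r .$$

The appendix gives the proof. It also applies to a cautious merchant who maps each view to $x$, $y$ or "wait", naming only blocks in the view. With the same budget and probability, the attacker either reverses this merchant's decision or makes the merchant wait after $k$ rounds.

## 4 Gated Orders

### 4.1 Gates

We now build a rule whose price matches Theorem 7. Jumps are allowed only in a small fraction $\eta\in(0,1/3]$ of all heights, so that a lucky minority gains little from them.

**Definition 8 (Layout).** A *layout* of period $K$ is specified by positive integers $L_1,L_2,\dots$ with sum at most $\eta K$. Place disjoint intervals of lengths $3L_1,3L_2,\dots$ in $\{0,\dots,K-1\}$, and repeat them with period $K$. The middle third $[u,u+L)$ of each interval is a *gate* of length $L$. Integers in no gate are *plain*.

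**Definition 9 (Height).** The genesis has height $0$. The *predecessor* of any other block $B$ is the highest block in $\mathit{past}(B)\setminus\{B\}$, with ties broken by label. Let the predecessor have height $z$. Then
$$\mathit{ht}(B)=\begin{cases}u+L,&\text{if $z$ is in a gate $[u,u+L)$ and the label of $B$ is below $1/L$,}\\ z+1,&\text{otherwise.}\end{cases}$$

The *chain of $B$* is the path of predecessors from $B$ to the genesis. The *gated order* of a view processes the chain of its highest block from the genesis on. At each block $B$ it appends the unlisted part of $\mathit{past}(B)$, and any remaining blocks go last. Appended blocks are sorted by height, and all ties are broken by label.

Three facts follow from the definitions.

- **(F1)** A block is higher than every other block in its past.
- **(F2)** A chain skips no plain height and no first height of a gate.
- **(F3)** If two views select chains through $B$, their lists have the same prefix ending in any given $x\in \mathit{past}(B)$.

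Let $H(s)$ be the greatest height in a view, minimized over the honest views of round $s$. An honest block of round $s$ has height in $(H(s),H(s+1)]$. Hence $H$ is nondecreasing and grows in every round that has a marked block.

### 4.2 Charging a Majority

The attacker might try to pass a gate in secret before the honest players arrive. This already incurs a quadratic fine.

**Lemma 10 (Hidden Leads).** *Let $I,I'$ be consecutive intervals of rounds, each containing at least $m$ marked blocks, and let $s$ be the first round after $I'$. Let $A$ be a block of height $z>H(s)$ mined before $I$. Then every block on the chain of $A$ with height in $(z-m,z]$ is adversarial and conflicts with every marked block of $I$.*

*Proof.* At the start of $I'$ we have $H\le H(s)-m<z-m$. So all honest blocks mined before $I'$ have height below $z-m$, and the blocks in question are adversarial. By (F1), they are not in the past of a marked block of $I$. They were mined before $I$, so they do not reach such a block either. ∎

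If the attacker has no such lead, an honest block has a constant chance of jumping the gate first. Unless the attacker mines a second block of the same height, this block settles everything in its past. So at a constant fraction of the gates, the attacker must pay $\Omega(L^2)$ fines or be lucky.

**Theorem 11 (Gates Are Expensive).** *For all $\alpha,\beta$ there are constants $\varepsilon,C,L_0>0$ with the following property. Let the layout have period $K\le\mu k/16$ and at least $n$ gates of length $L\ge L_0$ per period. Then for every adversary and every $t$,*
$$\Pr\big[\text{round $t$ is $k$-overturned and }\Phi\le\varepsilon nL^2\big]\le Ce^{-\varepsilon n}.$$

See the appendix for the proof.

### 4.3 Stopping a Minority

The standing assumption of [16] is that $\beta$ is bounded away from $\alpha e^{-\alpha}$ from below. Under that assumption, sparse gates preserve exponential security at depth $K$ and beyond.

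**Theorem 12 (Minorities Fail).** *Let $\beta\le\alpha e^{-\alpha}-12\eta$. For every layout of period $K$, every $k\ge K$, every adversary and every $t$, round $t$ is $k$-overturned with probability $O(e^{-\Omega(k)})$.*

This proof is also in the appendix.

### 4.4 The Optimal Price

We can now combine the attack with the construction.

**Theorem 13.** *Fix $\alpha\in(0,1)$, $\beta\ge\alpha$ and $\eta\in(0,1/3]$. There are $\gamma,\delta_0>0$ such that, whenever $b\ge ck$, $p\ge11k$ and $e^{-\gamma k}\le\delta\le\delta_0$,*
$$\sup_F\ \pi_F(k,\delta)=\Theta\!\left(\frac{ck^2}{\log(1/\delta)}\right).$$
*The lower bound is attained by a gated order of period at most $k$, to which Theorem 12 applies.*

*Proof.* For the upper bound, apply Theorem 7 with $r=\lfloor\log_{12}(\kappa/\delta)\rfloor$. For small $\gamma$ and $\delta_0$, we have $1\le r\le k$ and $r=\Theta(\log(1/\delta))$.

For the lower bound, take $K=\lfloor\mu k/16\rfloor$ and $n=\lceil\varepsilon^{-1}\ln(2C/\delta)\rceil$ gates of length $L=\lfloor\eta K/n\rfloor$. For small $\gamma$ we have $L\ge L_0$. By Theorem 11 and Lemma 3, a budget of $c\varepsilon nL^2=\Omega(ck^2/n)$ succeeds with probability at most $\delta/2$. ∎

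Mixing gates of different lengths removes the need to know $\delta$ or $\beta$.

**Corollary 14.** *There is a gated order $F$, depending only on $k$, $\alpha$ and $\eta$, with the following property. For every $\beta$ there are $\gamma,\delta_0>0$ such that all $\delta$ with $e^{-\gamma k/\log^2k}\le\delta\le\delta_0$ satisfy*
$$\pi_F(k,\delta)=\Omega\!\left(\frac{ck^2}{\log(1/\delta)\,(\log\log(1/\delta))^4}\right).$$

*Proof.* Keep the same $K$. For each $i\ge1$, use $2^i$ gates of length $\ell_i=\lfloor\eta K/(2i^22^i)\rfloor$, omitting those of length zero. The lengths sum to less than $\eta K$.

Given $\delta$, take the least $i$ with $2^i\ge\varepsilon^{-1}\ln(2C/\delta)$. In the stated range we have $\ell_i\ge L_0$. Theorem 11 and Lemma 3 give a price of at least $c\varepsilon2^i\ell_i^2=\Omega(ck^2/(2^ii^4))$. ∎

## 5 Related Work

We know of no earlier bound on the price of reordering that is optimized over all ordering rules.

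### 5.1 Cost of Majority Attacks

Budish [5] and Gans and Halaburda [10] show that a majority attack on Bitcoin can have zero or negative net cost. Budish, Lewis-Pye and Roughgarden [6] prove that protocols in the dynamically available setting cannot punish a majority attacker while sparing the honest players. Our results are consistent with this, since honest blocks are fined too.

ADESS [2] raises the cost of an attack by using the order in which each node observed the competing chains. Our rules depend only on the DAG.

### 5.2 Penalties in DAGs

The reward scheme studied here is that of [16]. Conflux also reduces rewards for concurrent blocks [7]. Colordag [1] and MAD-DAG [4] penalize blocks of equal depth, and study selfish mining by a minority. The authors of Colordag dispute the equilibrium threshold claimed in [16]. We use only the definition of the rewards, and no equilibrium claim.

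### 5.3 Rare Blocks

The attack of Theorem 5 is a relative of the balance attack [15]. Using rare hashes to break a balance is the idea behind GHAST [14], which is the closest predecessor of our rule. Colordag likewise orders its ledger by a random subset of the blocks.

The guarantees of those works assume an honest majority. We use jumps to force conflicts on an attacker of any fixed mining rate. Settling the past by one permanent honest block resembles the Nakamoto blocks of [8]. The proof of Theorem 12 adapts the counting argument of [11].

### 5.4 Lower Bounds for Consensus

Lemma 6 is a form of the subdivision argument for two processes, from the line of work of Fischer, Lynch and Paterson [9] and Herlihy and Shavit [12]. Averaging over a chain of executions is a known way to bound the failure probability of randomized consensus; see Attiya and Censor [3]. We add a count of the conflicts along the chain, and realize each step against honest miners whom the attacker cannot slow down.

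## 6 Conclusions

Conflict penalties make even a successful attacker pay, provided that the attack leaves honest blocks non-stale. The amount depends on how the DAG is read. The GHOST order charges a majority at most linearly in the waiting time. Gated orders charge quadratically for a small fixed success probability, and their trade-off between price and probability is optimal up to a constant factor.

We have not optimized the constants or their dependence on $\beta/\alpha$. We also do not know whether the extra factor in Corollary 14 can be avoided.

## Appendix

## A Proofs

### Proof of Theorem 5

*For $\beta>\alpha$, fixed $\delta<1$ and large $k$, the GHOST order has price $O(ck)$.*

Let $\zeta=(1-\delta)/5$. Choose a constant $t$ such that, with probability at least $1-\zeta$, some round before $t$ has exactly one honest block. The adversary waits for the first such block, $x_1$. Number the subsequent honest blocks $x_2,x_3,\dots$ in order of mining.

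**The attack.** The adversary mines a chain $a_1,a_2,\dots$. The block $a_1$ has the same references as $x_1$, and hence the same parent. For $i\ge2$, the block $a_i$ references $a_{i-1}$ and $x_1,\dots,x_{i-2}$.

Let $n_s$ and $m_s$ be the numbers of blocks $x_j$ and $a_i$ mined before round $s$. In each round $s$ after that of $x_1$, the adversary acts as follows.

- It shows all honest players the existing blocks $a_i$ with $i<n_s$.
- It uses its opportunities to mine blocks $a_i$ with $i\le n_s+2$.
- If $t+k<s\le t+2k$ and $m_s>n_s$, it instead releases everything and stops. It stops in round $t+2k$ in any case.

Until the release, all $x_j$ lie in the subtree of $x_1$, and all $a_i$ lie in the subtree of $a_1$. This follows by induction. New blocks only add weight below the common parent of $x_1$ and $a_1$, so GHOST reaches that parent and compares the two subtrees. An honest view has $n_s$ blocks in the first and fewer in the second. For $i\ge2$, the set $\mathit{past}(a_i)\setminus\{a_i\}$ has $i-2$ blocks in the first and $i-1$ in the second.

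So $a_1$ does not precede $x_1$ in round $t+k$, but does precede it after the release. A release therefore $k$-overturns round $t$.

**The release happens.** Let $U_s$ and $Z_s$ count the honest blocks and adversarial opportunities of round $s$. The deficit $Q_s=n_s+2-m_s$ starts at $3$ and satisfies
$$Q_{s+1}=\max(Q_s-Z_s,0)+U_s .$$
Continue this recursion beyond the release. Since $Q_{s+1}^2\le(Q_s-Z_s)^2+2U_sQ_s+U_s^2$, we have
$$\mathbb E[Q_{s+1}^2-Q_s^2\mid Q_s]\le-2(\beta-\alpha)Q_s+O(1).$$
Summing gives $\mathbb E\sum_{s\le t+2k}Q_s=O(k)$. By Markov's inequality, the sum is at most $Mk$ for a constant $M$, except with probability $\zeta$.

In that case, at least half of the rounds $t+k\le s<t+2k$ have $Q_s\le2M$. In each such round, with constant conditional probability, $Z_s\ge2M$ and $U_s=0$. This gives $Q_{s+1}=0$ and triggers the release. The probability that $k/2$ such chances all fail is $e^{-\Omega(k)}$.

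**The loss.** Every conflict involving the adversary is a pair $(a_i,x_j)$. Assign it to the round $s$ in which its later block is mined.

- If both blocks are from round $s$, there are at most $Z_sU_s$ pairs.
- If only $a_i$ is, then $m_s\le i-1\le j\le n_s$. This gives at most $Z_sQ_s$ pairs.
- If only $x_j$ is, then $n_s\le i\le n_s+2$. This gives at most $3U_s$ pairs.

No pairs arise after the release. The expected total is $O(k)$, so the total is $O(k)$ except with probability $\zeta$.

Except with probability $e^{-\Omega(k)}$, at most $3k$ honest blocks, and so at most $6k+2<p$ blocks in all, precede the release. By Lemma 4 no block is stale, and the loss is $O(ck)$. The total failure probability is $3\zeta+e^{-\Omega(k)}\le1-\delta$. ∎

### Proof of Theorem 7

*For $\beta\ge\alpha$ and $1\le r\le k$, every rule satisfies $\pi_F(k,\kappa12^{-r})\le128ck^2/r$.*

Let $\ell=\lceil k/r\rceil\le2k/r$. Epoch $j\ge1$ consists of rounds $(j-1)\ell+1,\dots,j\ell$.

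**Choosing a step.** For each symbol $(j,i)$, independently sample a *batch*: a labelled Poisson process of rate $\alpha$ on epoch $j$. The batches of $x$ and $y$ are single blocks with independent labels.

A sample turns each configuration into a labelled DAG. A block reaches the genesis, the blocks of earlier rounds in its own batch, and all blocks in the batches below its own. Its references are the maximal blocks among these.

Call a batch *small* if it has at most $2\ell$ blocks. By Markov's inequality and independence, all batches are small with probability at least $4^{-r}$.

For each sample and each configuration of Lemma 6, note which of $x,y$ occurs first in the list given by $F$. The answer is $x$ for $C_0$ and $y$ for $C_N$, so some consecutive pair disagrees. By averaging, there is a fixed pair $C\subset C'$ that disagrees and has only small batches with probability at least
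$$4^{-r}/(2\cdot3^r)=12^{-r}/2 .$$

**Realizing the step.** Fix a spine $\sigma_0<\dots<\sigma_r$ of $C$. The adversary discards opportunities at random, so that its rate is $\alpha$.

Suppose round $0$ has no honest block and at least two remaining opportunities. The adversary mines those of $x,y$ that occur in $C'$.

In epoch $j$, it lets the honest views consist of the genesis, the batches below $\sigma_j$, and the honest blocks of earlier rounds of the epoch. These views are legal because the spine is a chain. The honest players thus mine the batch $\sigma_j$. If the other symbol of epoch $j$ occurs in $C'$, the adversary mines its batch at the same time. The resulting batches have exactly the sampled distribution.

In round $r\ell+1\ge k+1$, the adversary makes every honest view equal to the DAG of $C$. Suppose that this round has no honest block. In the next round it makes every view equal to the DAG of $C'$.

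The block $\sigma_0$ lies in all views of round $1$. If $C$ and $C'$ disagree, the other block of $\{x,y\}$ precedes $\sigma_0$ in exactly one of the two lists. Round $1$ is then $k$-overturned.

Our two suppositions are independent of the batches. So the attack succeeds with small batches with probability at least $\kappa12^{-r}$, where
$$\kappa=\tfrac12e^{-2\alpha}\Pr[\mathrm{Poisson}(\alpha)\ge2].$$

**The loss.** With small batches, the attack involves at most $2+4r\ell\le8k+2<p$ blocks. By Lemma 4, none is stale. Conflicts occur only within a batch or between incomparable batches, so their number is at most
$$2r\cdot\tfrac12(2\ell)^2+(2r+1)(2\ell)^2\le16r\ell^2 .$$
Each costs the adversary at most $2c$. The loss is at most $32cr\ell^2\le128ck^2/r$. ∎

### Proof of Theorem 11

*With $K\le\mu k/16$ and $n$ gates of length $L\ge L_0$ per period, overturning with $\Phi\le\varepsilon nL^2$ has probability at most $Ce^{-\varepsilon n}$.*

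We take $\varepsilon<1$.

**Step 1: The honest players pass $n$ fresh gates.** Let $z$ be the greatest height of any block mined before round $t$, and let $q=\lfloor k/4\rfloor$. Consider the three consecutive intervals of $q$ rounds starting at round $t$. Each has $\mu q\ge2K$ marked blocks in expectation. So each has at least $K$, except with probability $3e^{-K/4}\le3e^{-n/4}$.

Suppose $H(t+2q)<z$, and apply Lemma 10 with $m=K$. At least $2K/3$ heights in $(z-K,z]$ are plain, so (F2) gives $\Phi\ge2K^2/3>nL^2$. This exceeds the allowed bill. We may therefore restrict attention to executions with
$$H(t+3q)\ge z+K. \tag{1}$$

At time $t$, select $n$ gates of length $L$ whose first heights $u_1<\dots<u_n$ lie in $(z,z+K]$. Let $\tau_j\ge t$ be the first time a block of height at least $u_j$ is mined. By (F2), this block has height exactly $u_j$. Under (1), we have $\tau_j<t+3q$.

**Step 2: One trial per gate.** Put
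$$w=\Big\lfloor\frac{L}{20(1+\beta)}\Big\rfloor,\qquad m=\lceil\mu w/2\rceil .$$
For large $L_0$ we have $w\ge1$, $m\le L/2$ and $m=\Omega(L)$.

Fix $j$, and write $u=u_j$ and $\tau=\tau_j$. Let $I_1,\dots,I_4$ be consecutive intervals of $w$ rounds, starting with the first round that begins after $\tau$. Let $\Pi$ be the time after $\tau$ until the end of $I_4$. Its length is at most $5w$. Under (1), it ends by time $t+3q+4w\le t+k$, so its marked blocks count towards the bill.

Call a point *lucky* if its label is below $1/L$. The trial *succeeds* if:

- **(a)** the two Poisson processes have at most $L/2$ points in $\Pi$ in total;
- **(b)** each of $I_1,I_2,I_4$ has at least $m$ marked blocks;
- **(c)** exactly one point in $\Pi$ is lucky, and it is an honest block $h$ mined in $I_3$.

Condition on the history up to $\tau$. The expected number of points in $\Pi$ is at most $L/4$, so (a) and (b) fail with probability $e^{-\Omega(L)}$. Condition (c) holds with probability at least $(\alpha w/L)e^{-1/4}=\Omega(1)$. For large $L_0$, the trial thus succeeds with conditional probability at least a constant $\theta>0$.

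During a successful trial, jumps in lower gates end below $u$, and the heights in $[u+L,u+2L)$ are plain. Hence all heights are at most $u+L/2$ before $h$ is mined, and below $u+2L$ until $\Pi$ ends. A successful trial therefore ends before $\tau_{j+1}$.

This has two consequences. Successful trials occupy disjoint time intervals. Also, the outcome of trial $j$ is determined by the history up to $\tau_{j+1}$. The number of successes therefore dominates $\mathrm{Bin}(n,\theta)$, and it is at least $\theta n/2$ except with probability $e^{-\theta n/8}$.

**Step 3: What a success costs.** Call a successful trial *blocked* if $H<u$ at the start of $I_3$. The chain of the block mined at $\tau$ has a block at every height in $(u-m,u]$, by (F2) and Definition 8. By Lemma 10, these form $m^2$ conflicting pairs with marked blocks of $I_1$. So at most $\Phi/m^2$ trials are blocked.

In any other successful trial, the predecessor of $h$ has height in $[u,u+L/2]$. Hence $\mathit{ht}(h)=u+L$. We call $h$ a *pillar*.

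Suppose no other block of height $u+L$ is ever mined. This height is plain, so by (F2) every honest view from round $t+k$ on selects a chain through $h$. The past of $h$ contains every block common to the honest views of round $t$. By (F3), round $t$ is not $k$-overturned. So in an overturning execution, every pillar has a *rival* of the same height.

Call a block *late* for $h$ if it is mined after $\Pi$ and its predecessor has height in $[u,u+L)$. A late block does not reach $h$, because its predecessor is the highest block in its past other than itself. It is therefore adversarial. All marked blocks of $I_4$ reach $h$ and are mined before the late block, so they all conflict with it. Thus the total number $Y$ of late blocks, over all pillars, is at most $\Phi/m$.

Now consider a rival of $h$. It is mined after $\tau$, and its predecessor has height in the gate. There are two cases.

- The rival is lucky. By (c) it is not mined in $\Pi$, so it is late.
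- The rival is not lucky. Then its chain has no jump in this gate, and contains blocks of all heights $u+1,\dots,u+L$. These are mined after $\tau$, so by (a) at least $L/2$ of them are late.

**Step 4: Counting.** Consider an overturning execution that satisfies (1), has at least $\theta n/2$ successes, and has $\Phi\le\theta nm^2/16$.

At most $\theta n/16$ trials are blocked. Moreover,
$$Y\le\theta nm/16\le\theta nL/32,$$
so at most $\theta n/16$ pillars have $L/2$ or more late blocks. Each of the remaining pillars has a lucky late block, and there are at least $3\theta n/8$ of them.

Whether a block is late is determined before its label is revealed. The number of lucky blocks among the first $\lfloor\theta nL/32\rfloor$ late blocks is therefore dominated by a binomial variable of mean at most $\theta n/32$. By the Chernoff bound, it reaches $3\theta n/8$ with probability at most $2^{-3\theta n/8}$.

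Since $m=\Omega(L)$, we can choose $\varepsilon$ with $\varepsilon L^2\le\theta m^2/16$ and $\varepsilon\le\theta/8$. The three error probabilities sum to at most $5e^{-\varepsilon n}$. ∎

### Proof of Theorem 12

*For $\beta\le\alpha e^{-\alpha}-12\eta$ and $k\ge K$, overturning has probability $O(e^{-\Omega(k)})$.*

Call a block *lonely* if it is the only honest block of its round. Honest blocks of later rounds are higher than those of earlier rounds. So no other honest block has the height of a lonely block.

Suppose round $t$ is $k$-overturned. Then for some $s\ge t+k$, an honest view of round $s$ and an honest view of round $s$ or $s+1$ disagree on the prefix ending in $x$.

Let $g$ be the last block common to their selected chains that is honest or the genesis. Let $s_0$ be its round, with $s_0=-1$ for the genesis. If $s_0\ge t$, then $x\in \mathit{past}(g)$, which contradicts (F3). Hence $s_0<t$, and $d=s-s_0>k$.

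Let $Y$ count the lonely blocks of rounds $s_0+1,\dots,s-1$. Let $Z$ count the adversarial opportunities in rounds $s_0,\dots,s$, and let $T$ count all Poisson points in those rounds.

Let $z$ be the smaller of the heights of the two chain tips. Both views contain the $Y$ lonely blocks, so these have distinct heights in $J=(\mathit{ht}(g),z]$.

By (F2), both chains have a block at every plain height of $J$, and these blocks are mined in rounds $s_0,\dots,s$. So $J$ has at most $T$ plain heights. If $G$ heights of $J$ lie in gates, periodicity gives $G\le\eta(T+G+K)$, and hence $G\le2\eta(T+K)$.

Consider a plain height occupied by one of the $Y$ lonely blocks. If both chains had an honest block there, both would pass through the lonely block. That contradicts the choice of $g$. So each such height also holds an adversarial block mined in rounds $s_0,\dots,s$, and
$$Y-Z\le G\le2\eta(T+K).$$

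Since $K\le d$, this implies $T>2d$ or $Y-Z\le6\eta d$. For fixed $s_0$ and $s$,
$$\mathbb E[T]\le(1+e^{-1})(d+1),\qquad \mathbb E[Y-Z]\ge12\eta d-O(1).$$
Chernoff bounds for $T$, $Y$ and $Z$ show that both alternatives have probability $O(e^{-\Omega(d)})$. At most $d$ pairs with $s_0<t\le s$ have difference $d$. Summing over $d>k$ completes the proof. ∎
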